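# Periodic Event-Triggered and Self-Triggered Boundary Control of Genuinely Nonlinear 2×2 Hyperbolic PDEs near Equilibrium with Arbitrarily Large Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered backstepping designs for $2\times2$ hyperbolic PDEs are made for linear plants whose boundary reflection coefficients have a small product, typically $|\rho q|\le 1/2$. Some restriction is unavoidable: if $|\rho q|>1$, there are arbitrarily small initial data for which no zero-order hold input with a bounded update rate keeps the linear plant bounded. In this paper, we show that this obstruction disappears in the nonlinear plant. We consider $2\times2$ balance laws with two genuinely nonlinear, counter-propagating fields and any reflections with $q\ne0$. The initial data have small amplitude and a prescribed bound on their total variation. The controller is linear and reads only samples taken at the actuated boundary. Under periodic event-triggered control (PETC) with small period $h$ and threshold at most $h$, the closed loop has a global entropy solution that approaches an $L^\infty$ ball of radius $O(h)$ at any prescribed exponential rate. When $|\rho q|\ge1$, no input with the same update rate satisfies such an estimate with a radius of smaller order. A Zeno-free self-triggered control (STC) with shrinking sampling intervals gives exponential convergence to zero. The proof shows that shocks dissipate the errors made by the hold. The results apply to the nonlinear Saint-Venant equations near a uniform subcritical flow.

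## 1. Introduction

Canals and gas pipelines are described by nonlinear hyperbolic balance laws. They are operated through gates, pumps and valves whose settings change at isolated instants. Every such change sends a shock or a centered rarefaction into the domain. A theory of event-based control for these plants must therefore deal with discontinuous solutions, and their behavior need not be that of the linearized model.

### 1.1 Boundary control of hyperbolic PDEs

A general account of the subject is given in [3]. With a continuously updated input, backstepping stabilizes linear $2\times2$ systems in finite time [27] and quasilinear ones locally in $H^2$ [12]. Large reflections are then handled by cancelling the reflected wave.

This cancellation is fragile. Arbitrarily small delays can destroy boundary stabilization [14], and $|\rho q|>1$ is identified in [2] as an obstruction to delay-robust stabilization. For a related lack of robustness, adding diffusion to the model is a remedy [4].

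For entropy solutions, stabilization has been obtained with controls at both ends [8] and with dissipative boundary conditions [5, 11].

### 1.2 Event-based control of coupled hyperbolic systems

Sampled-data and event-triggered versions of the backstepping law were developed in [15, 16, 17], and global exponential stability was obtained in [23]. Somathilake, Rathnayake and Diagne [25] designed output feedback PETC and STC and applied them to a linearized canal. They assume $|\rho q|\le1/2$ and a continuously measured output. The later design [24] keeps both assumptions.

All of these plants are linear. Semilinear plants without reflection at the actuated end are treated in [26]. That paper points out that, for quasilinear plants, its method would require smoothing the jumps of the input.

### 1.3 Contributions

We address two questions raised by [25]: what PETC and STC achieve on the nonlinear plant, and how large the reflections may be. For genuinely nonlinear plants near equilibrium with $q\neq0$, we prove the following.

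1. PETC with small period $h$ and small threshold $\varsigma$ yields an entropy solution $w$ with
$$\|w(\cdot,t)\|_\infty\le Ce^{-\gamma t}\|w^0\|_\infty+C(h+\varsigma).$$
The rate $\gamma$ can be prescribed and $|\rho q|$ is unrestricted. The samples may be delayed by up to one period (Theorem 1).
2. If $|\rho q|e^{\gamma\tau}>1$, the order of the residual is optimal among all held inputs with the same update rate (Theorem 2).
3. If $|\rho q|>1$, the linearized plant has arbitrarily small initial data for which no such input keeps it bounded (Proposition 3).
4. STC yields exponential convergence to zero without Zeno behavior (Theorem 3).

The mechanism is as follows. The controller cancels the reflection using a held sample. Just after a shock reaches the sensor, the cancellation error can be as large as the wave amplitude $a$. However, its integral over a time interval of length $a$ is only $O(ah)$. A nonlinear pulse of this mass decays to height $O(\sqrt{ah})$ while crossing the domain. The map $a\mapsto C\sqrt{ah}$ has an attracting fixed point of order $h$, and the reflections affect only $C$.

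The spreading of rarefactions and the decay of pulses go back to Lax [21] and Glimm and Lax [18]; see [6, 13, 19] for later treatments of the Cauchy problem. We use their ideas, in particular approximate characteristics and approximate conservation of wave strength, together with front tracking [1, 9, 10, 19]. Our contribution is to show that this dissipation overcomes amplifying boundaries, order-one source terms and sampling errors in a closed loop.

Our results are local. We construct an entropy solution with the stated bounds and do not prove uniqueness. Unlike in [25], the sensor is collocated with the actuator.

***Organization of the paper:*** Section 2 introduces the controller and proves an estimate for a general class of triggering rules. Sections 3 and 4 treat PETC and STC. Section 5 concerns the Saint-Venant equations, and Section 6 concludes. The appendix contains the front tracking bounds.

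***Notation:*** We use the maximum norm on $\mathbb R^2$. Convolution in time is denoted by $*$ and total variation by $\mathrm{TV}$. We set
$$\mathrm{TV}_n(\phi;J)=\sup\sum_{j=1}^n|\phi(x_j)-\phi(x_{j-1})|,$$
where the supremum is over $x_0\le\dots\le x_n$ in $J$. Unless stated otherwise, $C$, $c$ and $O(\cdot)$ involve constants that depend only on the plant. The constants in $C_M$ and $O_M(\cdot)$ may also depend on a variation bound $M$.

## 2. Preliminaries and problem formulation

Consider the system
$$\partial_tY+\partial_xf(Y)=g(x,Y),\qquad x\in(0,\ell),\quad Y\in\mathbb R^2,\tag{1}$$
where $f$ and $g$ are smooth, $f(0)=0$, $g(x,0)=0$, and $Df(0)=\mathrm{diag}(\lambda_1,-\lambda_2)$ with $\lambda_1,\lambda_2>0$. Near the origin there are Riemann coordinates $w=(w_1,w_2)=(u,v)=Y+O(|Y|^2)$. In these coordinates, smooth solutions satisfy
$$\partial_tw_i+\Lambda_i(w)\partial_xw_i=S_i(x,w)=g_{i1}(x)u+g_{i2}(x)v+O(|w|^2),$$
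with $\Lambda_1(0)=\lambda_1$ and $\Lambda_2(0)=-\lambda_2$. The boundary conditions are
$$u(0,t)=B_0(v(0,t)),\qquad v(\ell,t)=B_\ell(u(\ell,t),U(t)).\tag{2}$$
Here $U$ is the input, $B_0$ and $B_\ell$ are smooth, $B_0(0)=0$, and $B_\ell(u,U)=\rho u+U+O(u^2+U^2)$.

**Assumption 1.** Both fields are genuinely nonlinear, that is, $\kappa_i:=\partial_{w_i}\Lambda_i(0)\ne0$ for $i=1,2$. Moreover, $B_0'(0)\ne0$.

Changing the signs of the variables if necessary, we take $\kappa_1,\kappa_2>0$. Let $\tau=\ell/\lambda_1+\ell/\lambda_2$. States and inputs are restricted to small fixed neighborhoods of zero. There, (2) implies $|U|\le C|w(\ell,t)|$, and all wave speeds have modulus in an interval $(\lambda_-,\lambda_+)$ with $\ell/\lambda_-<\tau$.

Let
$$E_i(x)=\exp\int_x^\ell\frac{g_{ii}(\xi)}{\Lambda_i(0)}\,d\xi .$$
In the variables $Z_i=E_iY_i$, the linearized plant has the canonical form of [25]:
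$$\partial_tZ_1=-\lambda_1\partial_xZ_1+c_1Z_2,\quad \partial_tZ_2=\lambda_2\partial_xZ_2+c_2Z_1,\quad Z_1(0,t)=qZ_2(0,t),\tag{3}$$
$$Z_2(\ell,t)=\rho Z_1(\ell,t)+U(t).\tag{4}$$
The coefficients are $c_1=g_{12}E_1/E_2$, $c_2=g_{21}E_2/E_1$ and $q=B_0'(0)E_1(0)/E_2(0)\ne0$.

**Definition 1.** An *entropy solution* is a distributional solution of (1) that is continuous in time with values in $L^1$, has locally bounded spatial variation, and satisfies the entropy inequality for every smooth convex entropy. Its boundary traces must have locally bounded variation and satisfy (2) almost everywhere.

The output is $y(t)=u(\ell,t)$, taken left-continuous, with $y=0$ for $t\le0$. We also write $b(t)=v(\ell,t)$ and $w^0=w(\cdot,0)$.

### 2.1 Continuous-time output feedback control and its emulation

We use the following result of [12, 27]. For $q\ne0$ there is a Volterra transformation
$$(\alpha,\beta)^T=Z-\int_0^x\mathcal K(x,\xi)Z(\xi)\,d\xi$$
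that maps (3) onto
$$\partial_t\alpha=-\lambda_1\partial_x\alpha,\qquad\partial_t\beta=\lambda_2\partial_x\beta,\qquad\alpha(0,t)=q\beta(0,t).$$
Its inverse has the same form, and both kernels are $C^1$.

We first express the backstepping law in terms of past boundary values. For related input-output designs, see [7].

**Proposition 1.** *There are kernels $N_1,N_2$ of bounded variation, supported in $[0,\tau]$, with the following property. Let $Z$ be Lipschitz on $[0,\ell]\times[t_0,t_1]$ and satisfy (3) up to errors bounded by $\mu$. Suppose that*
$$|Z_2(\ell,\cdot)-N_1*Z_1(\ell,\cdot)-N_2*Z_2(\ell,\cdot)|\le\mu\quad\text{on }[t_0+2\tau,t_1].\tag{5}$$
*Then $|Z|\le C\mu$ for $t\in[t_0+3\tau,t_1]$.*

**Proof.** The transformed variables satisfy the target system up to $O(\mu)$. Let $p=\beta(\ell,\cdot)$. For $t\ge t_0+\tau$,
$$\beta(x,t)=p\Big(t-\frac{\ell-x}{\lambda_2}\Big)+O(\mu),\qquad\alpha(x,t)=qp\Big(t-\frac\ell{\lambda_2}-\frac x{\lambda_1}\Big)+O(\mu).\tag{6}$$
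The inverse transformation then gives
$$Z_1(\ell,\cdot)=qp(\cdot-\tau)+n_1*p+O(\mu),\qquad Z_2(\ell,\cdot)=p+n_2*p+O(\mu),$$
where $n_1,n_2$ are piecewise $C^1$ and supported in $[0,\tau]$. We choose $N_1,N_2$ so that
$$N_2+qN_1(\cdot-\tau)+N_1*n_1+N_2*n_2=n_2.\tag{7}$$
Then (5) says that $p=O(\mu)$ for $t\ge t_0+2\tau$, and (6) gives the conclusion.

It remains to solve (7). Its left side is an isomorphism from $L^2(0,\tau)^2$ onto $L^2(0,2\tau)$ plus a compact operator, so injectivity suffices. An element of the kernel has Laplace transforms satisfying
$$\hat N_1P_1+\hat N_2P_2=0,\qquad P_1=qe^{-s\tau}+\hat n_1,\quad P_2=1+\hat n_2.$$
The choice $p=e^{st}$ produces a nonzero solution $e^{st}\phi(x)$ of (3) with $\phi(\ell)=(P_1(s),P_2(s))$. Since $\phi$ solves a linear ODE, $P_1$ and $P_2$ have no common zero.

Thus $\hat N_1/P_2=-\hat N_2/P_1$ is entire. By the Riemann–Lebesgue lemma, the first expression tends to zero at infinity in $\mathrm{Re}\,s\ge0$, and the second does so in $\mathrm{Re}\,s\le0$. Liouville's theorem gives $N_1=N_2=0$. Hence (7) has a solution, and (7) itself shows that it has bounded variation. ∎

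The continuous-time law is therefore $U=-\rho y+N_1*y+N_2*b$. We emulate it at sampling times $0=t_0<t_1<\cdots$. At time $t_k$ the controller receives $y(t_k')$, where $t_0'=0$ and $t_k'\in[t_{k-1},t_k]$ is arbitrary. It forms the signals
$$\bar y(t)=y(t_k'),\quad\bar z(t)=z(t_k)\quad\text{for }t\in[t_k,t_{k+1}),\qquad z=N_1*\bar y+N_2*\bar z,\tag{8}$$
and the candidate input
$$U_k^*=-\rho y(t_k')+z(t_k).\tag{9}$$
All controller signals vanish for $t<0$, so $z(t_k)$ is a finite weighted sum of stored numbers. The applied input is $U(t)=U_k$ on $[t_k,t_{k+1})$, with $U_0=U_0^*=0$. Let $m_k=\sup_{[t_k-\tau,t_k]}|\bar y|$.

**Definition 2.** Let $\theta\ge0$ and let $\omega$ be a positive function. A triggering rule is *$(\theta,\omega)$-admissible* if, at each $t_k$, it selects $U_k\in\{U_{k-1},U_k^*\}$ and $t_{k+1}\le t_k+\tau/2$ from the data received so far, in such a way that
$$\max\{t_{k+1}-t_k,\ |U_k-U_k^*|\}\le\theta m_k+\omega(t_k).\tag{10}$$
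On each bounded time interval, its sampling intervals must have a positive lower bound.

### 2.2 Entropy solutions under the emulated controller

We construct the solution on successive windows of length $T=10\tau$. Until Proposition 2, time is shifted so that the current window is $[0,T]$, and everything is known for $t\le0$. Define
$$\mathcal A(t)=\max\Big\{\|w(\cdot,t)\|_\infty,\ \sup_{[t-2\tau,t]}\max\{|y|,|\bar y|,|\bar z|,|U|\}\Big\}.$$
We assume that the rule is admissible and that
$$\mathcal A(0)\le a_0,\qquad\mathrm{TV}(w(\cdot,0))\le M,\tag{11}$$
where $M\ge1$ and $a_0>0$ is small in terms of $M$.

Since the kernels have bounded variation, $z$ is Lipschitz with constant $C\sup(|\bar y|+|\bar z|)$. The new values taken by $U$ form a subsequence of $(U_k^*)$. These facts and Gronwall's inequality in (8) give a constant $G\geq1$, depending only on the plant, such that for $0\le s\le t\le T$,
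$$\begin{aligned}|z(t)|+|\bar z(t)|+|U(t)|&\le G\big(a_0+\sup\nolimits_{(0,t]}|y|\big),\\ \mathrm{TV}(U;[s,t])&\le G\big(a_0+\sup\nolimits_{(0,t]}|y|+\mathrm{TV}(y;(s,t])\big).\end{aligned}\tag{12}$$

**Waves.** We recall some standard facts [9, 13]. A small Riemann problem is solved by a 2-wave moving left and a 1-wave moving right. The strength $\sigma$ of an $i$-wave is the jump of $w_i$ from left to right.

- If $\sigma>0$, the wave is a rarefaction and the other coordinate is constant across it.
- If $\sigma<0$, it is a shock and the other coordinate jumps by $\sigma^3$ times a smooth function. Its speed is the mean of $\Lambda_i$ on the two sides, up to $O(\sigma^2)$.

When waves $\sigma,\sigma'$ collide, let $\sigma_i^{\rm in}$ and $\sigma_i^{\rm out}$ be the incoming and outgoing signed strengths summed over family $i$. Then ([9]; see also [19, Lemma 3.1])
$$\sum_i|\sigma_i^{\rm out}-\sigma_i^{\rm in}|\le C|\sigma\sigma'|(|\sigma|+|\sigma'|).\tag{13}$$
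By the implicit function theorem, a small defect in (2) is removed by one entering wave whose strength is $O(\text{defect})$.

**Approximate solutions.** The front tracking approximation $w^\varepsilon$ starts from piecewise constant data that converge to $w(\cdot,0)$ in $L^1$ and obey the bounds in (11). At each time in $\varepsilon\mathbb N$, a *source step* replaces $w$ by $w+\varepsilon S(\varepsilon\lfloor x/\varepsilon\rfloor,w)$.

Riemann problems are solved initially, at collisions, after source steps, and at the boundary whenever (2) is violated. We call these points *nodes*. At an interior node, the left side of (13) is called the *production*.

At an interior node, an outgoing wave of an incoming family is kept as one front. Every other rarefaction is split into $\lceil\sigma/\varepsilon\rceil$ equal fronts. Each front has a speed strictly between the characteristic speeds on its two sides, and shock speeds are exact up to $\varepsilon$. As usual, speeds are adjusted so that collisions are binary and interior, and so that no front collides or lies on $\varepsilon\mathbb Z$ at a source step.

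**Characteristics.** A backward 1-characteristic is a polygonal curve $X$ carrying an adjacent state $w_X$. It is traced backward in time until it reaches $t=0$ or $x=0$, by the following rules.

- In a region of constant state it has slope $\Lambda_1$. It crosses 2-fronts.
- It never crosses a 1-front. If its direction would take it across one, that front is a rarefaction, and the curve follows it on the same side.
- At a node with incoming 1-fronts, it continues just to their right if it was to the right of the outgoing 1-front, and just to their left otherwise. At any other interior node, it continues to the left of all incoming fronts.

Backward 2-characteristics are defined symmetrically. Characteristics of one family preserve their order. The signed sum of the 1-strengths between two 1-characteristics changes only at nodes. For disjoint strips, the absolute changes at an interior node add up to at most its production.

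Below, $o(1)$ tends to zero with $\varepsilon$, uniformly in the points and curves involved, while $a_0$, $M$ and the parameters $n,r$ are fixed. *Total strength* means the sum of the absolute strengths.

**Lemma 1.** *There is $K\ge1$, depending only on the plant, such that the following holds under (11) with $a=Ka_0$. The closed loop has an entropy solution on $[0,T]$. It is the limit of a sequence $w^\varepsilon$ driven by the same input $U$. The convergence holds in $L^1(0,\ell)$ uniformly in time, and in $L^1(0,T)$ for the traces. Moreover:*

*(i) The functions $w^\varepsilon,y,\bar y,z,\bar z,U$ are bounded by $a$. The variations of $w^\varepsilon(\cdot,t)$, $y$ and $U$ are at most $KM$. So are the total strength of the fronts present at any time and that of the fronts emitted by the boundaries.*

*(ii) The 2-fronts touching a nondecreasing polygonal curve $x=X(t)$ have total strength at most $KM$. The same holds for 1-fronts and nonincreasing curves.*

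*(iii) The production of all collisions is at most $C_Ma$. That of the source steps in $[s,t]$ is at most $KM(t-s+\varepsilon)$. Rarefaction fronts have strength at most $C_M\varepsilon$.*

*(iv) Along a backward $i$-characteristic, $\dot X=\Lambda_i(w_X)+o(1)$, $\mathrm{TV}(w_X)\le KM$, and*
$$w_{X,i}(t)-w_{X,i}(s)=\int_s^tS_i(X,w_X)+O_M(a^2)+o(1).$$
*If it ends on the boundary, its value $w_{X,i}$ there lies, up to $O(a^3)+o(1)$, between the traces of $w_i^\varepsilon$ just before and just after that time.*

The proof is in Appendix A. By (i) and (iii), the approximations satisfy the integral form of (1) between any two curves of bounded slope, up to $o(1)$.

### 2.3 Recovery of the total variation bound

Reflections can amplify the variation within a window. The next two lemmas show that the spreading of rarefactions restores the bound $M$.

**Lemma 2.** *Let $0<r\le\min\{t,\tau\}$, and let $J\subset[\lambda_+r,\ell]$ be an interval. For every $n$,*
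$$\mathrm{TV}_n(u^\varepsilon(\cdot,t);J)\le\frac{C|J|+C_Ma}{r}+o(1).\tag{14}$$
*The constants do not depend on $n$. The same bound holds for $v^\varepsilon$ if $J\subset[0,\ell-\lambda_+r]$.*

**Proof.** Draw backward 1-characteristics $X_0\le\dots\le X_n$ from points of $J$ at time $t$. They exist on $[t-r,t]$. Let $[\cdot]_j$ denote the value on $X_j$ minus the value on $X_{j-1}$, and set $D_j=X_j-X_{j-1}$.

Call a family of functions $e_j(s)$ *negligible* if $\sum_j|e_j(s)|\le C_Ma+o(1)$ uniformly in $s$, with $C_M$ independent of $n$. This property is preserved by integration in $s$ and by multiplication by uniformly bounded functions. The families $aD_j$ and $a|[w]_j|$ are negligible.

Integrate the second component of (1) over the $j$th strip between times $s$ and $t$. The integrals over the top, the bottom and the interior are negligible. On the sides,
$$[\dot XY_2-f_2(Y)]_j=(\lambda_1+\lambda_2)[v]_j+O(a|[w]_j|)+o(1).$$
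Consequently,
$$\int_s^t[v]_j\quad\text{is negligible.}\tag{15}$$

Let $\Sigma_j$ be the signed sum of the 1-strengths in the strip. The jumps of $u$ at 2-fronts are cubic, so $\Sigma_j-[u]_j$ is negligible. The changes of $\Sigma_j$ at collisions are negligible by Lemma 1(iii).

Now consider a node of a source step with incoming strength $\sigma$, possibly zero. The 1-strength changes by $\varepsilon$ times the jump of $S_1$, up to $O(a^2\varepsilon(|\sigma|+\varepsilon))$. These jumps telescope across each strip. The nodes lying on the curves $X_j$ contribute $o(1)$ in total, by Lemma 1(ii) and (iii). Since the states $w_{X_j}$ have bounded variation, the sums over source steps equal time integrals up to $o(1)$. Hence
$$[u]_j(t)-[u]_j(s)=\int_s^t[S_1]_j+\text{negligible}.$$
Here
$$[S_1]_j=g_{11}(X_j)[u]_j+g_{12}(X_j)[v]_j+O(aD_j+a|[w]_j|).$$
The integral of the second term is negligible, by (15) and integration by parts. Solving the remaining linear equation gives
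$$[u]_j(s)=[u]_j(t)\exp\Big(-\int_s^tg_{11}(X_j)\Big)+\text{negligible}.\tag{16}$$

Finally,
$$\dot D_j=\kappa_1[u]_j+\partial_v\Lambda_1(0)[v]_j+\text{negligible}.$$
Integrate over $[t-r,t]$, use (15), (16) and $D_j(t-r)\ge0$, and sum over those $j$ with $[u]_j(t)>0$. This gives
$$cr\sum_j\big([u]_j(t)\big)_+\le|J|+C_Ma+o(1).$$
Since $\sum_j|[u]_j|\le2\sum_j([u]_j)_++2a$, (14) follows. The other family is symmetric. ∎

**Lemma 3.** *Let $r_0=\ell/(2\lambda_+)$. For every interval $I\subset[2\tau,T]$ with $|I|\le r_0$,*
$$\mathrm{TV}(y;I)\le CM|I|+C_Ma.\tag{17}$$
*Moreover, there is $M_*$, depending only on the plant, such that $\mathrm{TV}(w(\cdot,T))\le M$ whenever $M\ge M_*$ and $a_0$ is small in terms of $M$.*

**Proof.** Draw backward 1-characteristics from $n+1$ points of $\{\ell\}\times I$ to the initial time of $I$. They end in $[\ell-\lambda_+|I|,\ell]$.

Up to a total error $C_Ma+o(1)$, the increments of $y^\varepsilon$ are the negatives of the signed 1-strengths leaving the strips. These differ from the strengths initially in the strips by at most the production during $I$. Lemma 1(iii) and (14), used with $r=r_0$, give
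$$\mathrm{TV}_n(y^\varepsilon;I)\le CM|I|+C_Ma+o(1).\tag{18}$$
Letting $\varepsilon\to0$ and then $n\to\infty$ proves (17). By symmetry, (18) also holds for $v^\varepsilon(0,\cdot)$. By (2), (12) and (17), it then holds for $u^\varepsilon(0,\cdot)$ and $v^\varepsilon(\ell,\cdot)$.

Next let $r\le r_0$, and draw backward 1-characteristics from $n+1$ points of $[0,\lambda_-r]$ at time $T$. They reach $x=0$ during $I=[T-r,T]$, possibly inside a fan. The signed strengths emitted into the strips have absolute values summing to at most
$$\mathrm{TV}_{2n+1}(u^\varepsilon(0,\cdot);I)+C_Ma+o(1).$$
Adding the production, we obtain
$$\mathrm{TV}_n(u^\varepsilon(\cdot,T);[0,\lambda_-r])\le CMr+C_Ma+o(1).$$
On the rest of $[0,\ell]$ we use (14), and we treat $v$ in the same way. In the limit,
$$\mathrm{TV}(w(\cdot,T))\le CMr+(C+C_Ma)/r.$$
Fix $r$ with $Cr\le1/2$, set $M_*=\max\{1,4C/r\}$, and take $a$ small. ∎

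### 2.4 Decay of the amplitude

Let $\bar h$ bound the left side of (10) for all $t_k\in[-\tau,T]$, and set
$$\mu=a^{3/2}+\bar h.$$
We first show that the linear feedback makes the averages of the solution small.

**Lemma 4.** *Suppose $\mu\le a$. Then*
$$z=O_M(\mu),\qquad b=\rho(y-\bar y)+O_M(\mu)\qquad\text{a.e. on }[5\tau,T].\tag{19}$$
*If $X$ is a polygonal curve with slope $\Lambda_i(0)+O(a)$ on $[s,t]\subset[4\tau,T]$, then*
$$\int_s^tw_{3-i}^\varepsilon(X(s'),s')\,ds'=O_M(\mu)+o(1).\tag{20}$$

**Proof.** For $t>2\bar h$,
$$|y(t)-\bar y(t)|\le\mathrm{TV}(y;[t-2\bar h,t]).\tag{21}$$
Hence $\|y-\bar y\|_{L^1(0,T)}=O_M(\bar h)$. From (2), (9) and the Lipschitz bound on $z$,
$$b=\rho(y-\bar y)+z+O(\mu),\qquad\bar z=z+O(\mu).\tag{22}$$
Substitution in (8) gives
$$z=N_1*y+N_2*b+O_M(\mu)\qquad\text{on }[\tau,T].\tag{23}$$

For $r\in[0,\tau]$ and $t\ge\tau$, define
$$W_i(x,t)=\frac{E_i(x)}{\Lambda_i(0)}\int_{t-r}^tf_i(Y(x,s))\,ds=E_i(x)\int_{t-r}^tw_i(x,s)\,ds+O(a^2).$$
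Equation (1) implies
$$\partial_x\int_{t-r}^tf(Y)\,ds=Y(x,t-r)-Y(x,t)+\int_{t-r}^tg\,ds.$$
Thus $W$ is Lipschitz and satisfies (3) up to $O(a^2)$, even in the presence of shocks. Integrating (22) and (23) over $[t-r,t]$ shows that $W$ satisfies (5) with an error $O_M(\mu)$. Proposition 1, with $t_0=\tau$, yields
$$\int_s^tw(x,s')\,ds'=O_M(\mu),\qquad x\in[0,\ell],\quad4\tau\le s\le t\le T.\tag{24}$$
Integration by parts in (23) now gives $z=O_M(\mu)$ for $t\ge5\tau$. With (22), this proves (19).

By (1) and (24), the function $t\mapsto\int_0^xY(\xi,t)\,d\xi$ has oscillation $O_M(\mu)$ and mean $O_M(\mu)$ on $[4\tau,T]$. It is therefore $O_M(\mu)$.

Integrate the approximate form of (1) between $x=0$ and the curve $X$. Since $X$ is monotone, the sections of this region at fixed $x$ are time intervals. Every term other than the flux through $X$ is thus $O_M(\mu)+o(1)$. Component $3-i$ of that flux is $\pm(\lambda_1+\lambda_2)w^\varepsilon_{3-i}+O(a^2)$, which proves (20). ∎

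Small averages do not exclude tall, narrow pulses. The next lemma shows that such pulses lose their height in one crossing of the domain.

**Lemma 5.** *Under (11),*
$$\mathcal A(T)\le C_M\sqrt{a\mu}.\tag{25}$$

**Proof.** If $\mu>a$, the claim follows from Lemma 1(i). Assume $\mu\le a$.

*Step 1: transport.* Consider an $i$-characteristic during $[4\tau,T]$. By (20) and integration by parts, the term $g_{i,3-i}w_{3-i}$ contributes $O_M(\mu)+o(1)$ to the integral in Lemma 1(iv). The factor $E_i$ removes the diagonal term. Therefore
$$E_i(X)w_{X,i}\ \text{ is constant up to }O_M(\mu)+o(1).\tag{26}$$

*Step 2: an approximate conservation law for $v$.* Set $\chi=\partial_u\Lambda_2(0)/(\lambda_1+\lambda_2)$ and
$$\eta=(1+\chi u)v,\qquad\psi=(1+\chi u)\int_0^v\Lambda_2(u,\xi)\,d\xi.$$
Then $\partial_v\psi=\Lambda_2\partial_v\eta$. The choice of $\chi$ gives $\partial_u\psi=\Lambda_1\partial_u\eta+O(a^2)$. Across a front of strength $\sigma$ and speed $\dot x$, the jump $[\psi]-\dot x[\eta]$ is therefore
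$$O(a^2|\sigma|)\ \text{ for a 1-front},\qquad O(|\sigma|^3)\ \text{ for a 2-front},\tag{27}$$
in both cases up to $O_M(\varepsilon|\sigma|)$. We also have
$$\psi-\Lambda_2(u,v)\eta=-\frac{\kappa_2}{2}v^2+O(a^3),\qquad\psi-\Lambda_2(u,0)\eta=\frac{\kappa_2}{2}v^2+O(a^3).\tag{28}$$

*Step 3: two curves.* Fix $t\in[6\tau,T]$. From $(0,t)$ draw the backward 2-characteristic $X$. From the same point draw a backward polygonal curve $L$ with
$$\dot L=\Lambda_2(u^\varepsilon,0)+O(a^3).$$
To construct $L$, use the slope $\Lambda_2(u^\varepsilon,0)$ in each region of constant state, and follow a 2-front whenever this direction points toward it from both sides. The speed of such a front lies between two values of $\Lambda_2(u^\varepsilon,0)$, which differ by $O(a^3)$.

Both curves lie in the band $|x-\lambda_2(t-s)|<Ca$ and reach $x=\ell$ after time $5\tau$. Write them as graphs $s=t_X(x)$ and $s=t_L(x)$. The function $t_X-t_L$ and its derivative are $O(a)$.

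Apply Green's formula to $(E_2\eta,E_2\psi)$ on the region between the curves, counted with the sign of $t_X-t_L$. We obtain
$$\Big|\int_LE_2(\psi-\dot L\eta)\,ds-\int_XE_2(\psi-\dot X\eta)\,ds\Big|\le I_1+I_2+I_3,$$
where $I_1$, $I_2$ and $I_3$ are the absolute contributions of the boundary $x=\ell$, of the source and weight, and of the fronts. The two fluxes in (28) have opposite signs. Using (26) along $X$, we deduce
$$|v^\varepsilon(0,t)|^2\le C(I_1+I_2+I_3)+O_M(a\mu)+o(1).\tag{29}$$

*Step 4: the three contributions.* The boundary segment is an interval $I\subset[5\tau,T]$ of length $O(a)$, and $|\psi|\le C|v|$. By (19), (21) and (17),
$$I_1\le C\int_I|b|+o(1)\le C_M\bar h(a+\bar h)+C_Ma\mu+o(1)=O_M(a\mu)+o(1).$$

For $I_2$, the source steps can be replaced by a time integral up to $o(1)$. The integrand is then
$$E_2\nabla\eta\cdot S+E_2'\psi=E_2g_{21}u^\varepsilon+O(a^2),$$
and the region has area $O(a)$. With $t_\vartheta=(1-\vartheta)t_L+\vartheta t_X$, the integral of the main term is
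$$\int_0^1\!\!\int_0^\ell E_2g_{21}\,(t_X-t_L)\,u^\varepsilon(x,t_\vartheta(x))\,dx\,d\vartheta.$$
Estimate (20) applies to each curve $t_\vartheta$. The weight multiplying $u^\varepsilon$ has supremum and Lipschitz constant $O(a)$. Integration by parts gives $I_2=O_M(a\mu)+o(1)$.

For $I_3$, apply Lemma 1(ii) to the parallel lines that fill the band. The time integral of the total 1-strength in the band is $O_M(a)$. By (27), the 1-fronts contribute $O_M(a^3)+o(1)$.

For the 2-fronts, let $J_s$ be the section of the band at time $s$, and fix an integer $n\ge a^{-5/4}$. If $J_s\subset[0,\ell-\lambda_+\sqrt a]$, Lemma 2 with $r=\sqrt a$ gives
$$\mathrm{TV}_{2n}(v^\varepsilon(\cdot,s);J_s)\le C_M\sqrt a+o(1).$$
At most $n$ fronts are stronger than $KM/n$. Hence, summing over the 2-fronts in $J_s$,
$$\sum|\sigma|^3\le4a^2\,\mathrm{TV}_{2n}(v^\varepsilon(\cdot,s);J_s)+(KM)^3n^{-2}\le C_Ma^{5/2}+o(1).$$
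The remaining times have measure $O(\sqrt a)$, and for them the sum is at most $4KMa^2$. Thus $I_3=O_M(a^{5/2})+o(1)=O_M(a\mu)+o(1)$.

*Step 5: propagation.* By (29) and (2), both traces at $x=0$ are bounded by $C_M\sqrt{a\mu}+o(1)$ for $t\ge6\tau$. By (26), a bound of the same form holds for $u^\varepsilon$ on all of $[0,\ell]$ for $t\ge7\tau$. By (19), (9) and (2), it holds for $y,\bar y,\bar z,U$ and $v^\varepsilon(\ell,\cdot)$ for $t\ge8\tau$. Using (26) again, it holds for $v^\varepsilon$ on all of $[0,\ell]$ for $t\ge9\tau$. Letting $\varepsilon\to0$ proves (25). ∎

We now return to the original time variable and join the windows.

**Proposition 2.** *Under Assumption 1, let $\gamma,M_0>0$. There are $\delta,\theta_*,C_*>0$, depending only on the plant, $\gamma$ and $M_0$, with the following property. Let the rule be $(\theta,\omega)$-admissible, where*
$$0\le\theta\le\theta_*,\qquad\omega(t)=h_0e^{-\gamma t}+h_\infty,\qquad h_0,h_\infty\ge0,\quad0<h_0+h_\infty\le\delta.$$
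*If $\|w^0\|_\infty\le\delta$ and $\mathrm{TV}(w^0)\le M_0$, the closed loop (1), (2), (8), (9) has a global entropy solution such that, for all $t\ge0$,*
$$\|w(\cdot,t)\|_\infty+|U(t)|\le C_*e^{-\gamma t}\big(\|w^0\|_\infty+h_0\big)+C_*h_\infty,\tag{30}$$
$$\mathrm{TV}(w(\cdot,t))+\mathrm{TV}(U;[t,t+\tau])\le C_*.\tag{31}$$

**Proof.** Let $M=\max\{M_0,M_*\}$. For a large constant $C_1$, set
$$A_n=e^{-\gamma nT}\|w^0\|_\infty+C_1\omega(nT).$$
We prove by induction that $\mathcal A(nT)\le A_n$ and $\mathrm{TV}(w(\cdot,nT))\le M$. Both statements hold for $n=0$.

Suppose they hold for $n$, and apply Lemmas 1, 3 and 5 with $a_0=A_n$. Lemma 1 extends the solution to time $(n+1)T$, and Lemma 3 restores the variation bound. By (10), we may take $\bar h=(\theta K+e^{\gamma\tau}/C_1)A_n$. Lemma 5 gives
$$\mathcal A((n+1)T)\le C_MA_n\big(A_n^{1/2}+\theta+e^{\gamma\tau}/C_1\big)^{1/2}.$$
Choose $\theta_*$ small, $C_1$ large, and then $\delta\le\tau/2$ small. The right side is then at most $e^{-\gamma T}A_n\le A_{n+1}$, which completes the induction. Lemma 1(i) yields (30) and (31). ∎

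## 3. Periodic event-triggered control (PETC)

Under PETC the sensor is read periodically. The actuator moves only when the candidate input differs enough from the held one.

**Definition 3.** Let $h>0$ and $\theta,\varsigma\ge0$. Set $t_k=kh$ and, for $k\ge1$,
$$\Gamma^p(t_k)=|U_k^*-U_{k-1}|-\theta m_k-\varsigma.$$
If $\Gamma^p(t_k)>0$, an event occurs and $U_k=U_k^*$. Otherwise $U_k=U_{k-1}$.

The choice $\theta=\varsigma=0$ gives ordinary sampled-data control.

### 3.1 Convergence of the closed-loop system under PETC

**Theorem 1.** *Under Assumption 1, let $\gamma,M_0>0$, and let $\delta,\theta_*,C_*$ be as in Proposition 2. Suppose $\theta\le\theta_*$ and $h+\varsigma\le\delta$. If $\|w^0\|_\infty\le\delta$ and $\mathrm{TV}(w^0)\le M_0$, the PETC closed loop has a global entropy solution satisfying*
$$\|w(\cdot,t)\|_\infty\le C_*e^{-\gamma t}\|w^0\|_\infty+C_*(h+\varsigma),\qquad t\ge0.\tag{32}$$
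*Events are at least $h$ apart. If $\varsigma>0$, each interval $(t,t+\tau]$ contains at most $C_*/\varsigma$ events, however small $h$ is.*

**Proof.** The rule is $(\theta,\omega)$-admissible with $\omega\equiv h+\varsigma$, so (30) gives (32). Each event changes $U$ by more than $\varsigma$, so (31) bounds the number of events. ∎

### 3.2 Optimality of the residual and comparison with the linear plant

The following lower bound covers all held inputs with a given update rate. Their values and switching times may be chosen with full knowledge of the initial state.

**Theorem 2.** *Let $\gamma,C_*,\delta,M_0>0$, and assume $|\rho q|e^{\gamma\tau}>1$. There is $c_*>0$ such that the following holds for all $h\in(0,1]$ and $R\geq0$. Suppose that every smooth $w^0$ with $\|w^0\|_\infty\le\delta$ and $\mathrm{TV}(w^0)\le M_0$ admits*

- *a piecewise constant input with at most $(1+t)/h$ jumps in each interval $[0,t]$, and*
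- *a corresponding entropy solution with $\|w(\cdot,t)\|_\infty\le C_*e^{-\gamma t}\|w^0\|_\infty+R$ for all $t\ge0$.*

*Then $R\ge c_*h$.*

**Proof.** The roots of $\rho qe^{-s\tau}=1$ are $s=s_0+2\pi\mathrm in/\tau$, $n\in\mathbb Z$. They have real part $\gamma_0=\tau^{-1}\ln|\rho q|>-\gamma$. For such a root, with $\xi=\mathrm{Im}\,s\ge1$, set $Z_i=E_iY_i$ and
$$\varphi_1=\frac{\rho}{\lambda_1}e^{-s(t+(\ell-x)/\lambda_1)},\qquad\varphi_2=\frac1{\lambda_2}e^{-s(t-(\ell-x)/\lambda_2)},$$
$$\mathcal J(t)=\int_0^\ell(Z_1\varphi_1+Z_2\varphi_2)\,dx.$$

Suppose $|w|\le a$ on $[0,T_1]$. In this proof, $C$ and $O(\cdot)$ may also depend on $T_1$ and $C_*$. Each $\varphi_i$ is constant along lines of slope $\Lambda_i(0)$, and the linear boundary terms at $x=0$ cancel by the choice of $s$. Testing (1) therefore gives
$$\mathcal J(T_1)-\mathcal J(0)=\int_0^{T_1}e^{-st}U\,dt+\iint(c_1Z_2\varphi_1+c_2Z_1\varphi_2)+O(\xi a^2).\tag{33}$$

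Since $|U|\le Ca$, integrating over each holding interval bounds the first integral by $Ca/(h\xi)$. Next,
$$(\partial_t-\lambda_2\partial_x)\varphi_1=-s(1+\lambda_2/\lambda_1)\varphi_1.\tag{34}$$
Testing the equation for $Z_2$ with $c_1\varphi_1$ thus gives $\iint c_1Z_2\varphi_1=O(a/\xi+a^2)$. The other coupling term is treated in the same way. Hence
$$|\mathcal J(T_1)-\mathcal J(0)|\le Ca\Big(\frac1{h\xi}+\xi a\Big).\tag{35}$$

Choose $Z_1(x,0)=0$ and $Z_2(x,0)=a_0\cos(\xi(\ell-x)/\lambda_2)$. There are $c_0,C_0>0$, independent of $\xi$ and $T_1$, such that
$$|\mathcal J(0)|\ge c_0a_0,\qquad\|w^0\|_\infty\le C_0a_0,\qquad\mathrm{TV}(w^0)\le C_0\xi a_0,$$
$$|\mathcal J(T_1)|\le C_0e^{-\gamma_0T_1}\|w(\cdot,T_1)\|_\infty.$$
Fix $T_1$ with $C_0^2C_*e^{-(\gamma+\gamma_0)T_1}\le c_0/2$. If this datum is among those allowed and $R\le a_0$, then (35) applies with $a=(C_*C_0+1)a_0$. It gives
$$\frac{c_0a_0}{2}\le CR+Ca_0\Big(\frac1{h\xi}+\xi a_0\Big).$$

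Choose a root with $\xi\in[L_0/h,(L_0+2\pi/\tau)/h]$, where $L_0$ is a large constant. Then let $\xi a_0$ be a small constant. The datum is allowed, and the last term is at most $c_0a_0/4$. Thus either $R>a_0$ or $R\ge c_0a_0/(4C)$. Since $a_0$ is bounded below by a constant times $h$, the theorem follows. ∎

For $|\rho q|\ge1$, the residual in (32) therefore has the best possible order for the update rate guaranteed by Theorem 1. In particular, it cannot be replaced by zero.

The linearized plant behaves differently. Obstructions to sampled-data stabilization of linear infinite-dimensional systems are well known; see [22]. We give a version for which the initial data lie in the class of Theorem 1.

**Proposition 3.** *Let $|\rho q|>1$. There is a continuous initial state of bounded variation with the following property. For every nonzero multiple of it, every $h>0$, and every piecewise constant input with at most $(1+t)/h$ jumps in each $[0,t]$, the solution of (3), (4) is unbounded in $L^\infty$.*

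**Proof.** Let $\mathfrak m$ be the Cantor probability measure on an interval $[0,3^{-j}\tau]\subset[0,\ell/\lambda_2]$. Take
$$Z_1(x,0)=0,\qquad Z_2(x,0)=\mathfrak m\big(((\ell-x)/\lambda_2,\infty)\big).$$
Then $s\mathcal J(0)=\int e^{sr}d\mathfrak m(r)-1$. By linearity it suffices to treat this datum.

Suppose the solution is bounded. Then so is $U$. Identity (33) now has no remainder, and we may let $T_1\to\infty$ because $\gamma_0>0$. By (34) and its counterpart for $\varphi_2$, the product of $s$ and the coupling term is a sum of Fourier transforms of fixed integrable functions. It tends to zero as $|n|\to\infty$.

Let $d_k$ be the jumps of $U$ and $t_k$ their times, counting $U(0)$ as a jump at time zero. We obtain
$$\int e^{sr}d\mathfrak m(r)-1+\sum_kd_ke^{-st_k}\longrightarrow0\qquad(|n|\to\infty).$$
The left side is the sequence of Fourier coefficients of a finite measure on $\mathbb R/\tau\mathbb Z$. That measure is $e^{s_0r}\mathfrak m$ plus a purely atomic measure.

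By Wiener's theorem [20], a measure whose coefficients tend to zero has no atoms. So the atomic part vanishes, and the coefficients of $e^{s_0r}\mathfrak m$ tend to zero. This property is preserved by multiplication by a continuous function, so it holds for $\mathfrak m$. But the coefficients of $\mathfrak m$ at $n=3^i$, $i\ge j$, all have the same nonzero modulus. This is a contradiction. ∎

## 4. Self-triggered control (STC)

Under STC the controller computes the next event time at the current event. It uses one output sample per event and no other measurement. The waiting time increases with the measured amplitude, which reflects the faster dissipation of larger waves.

**Definition 4.** Let $h,\gamma>0$ and $\theta\ge0$. At each event set $U_k=U_k^*$ and
$$t_{k+1}=t_k+\min\{\tau/2,\ \theta m_k+he^{-\gamma t_k}\}.\tag{36}$$

**Theorem 3.** *Under Assumption 1, let $\gamma,M_0>0$, and let $\delta,\theta_*,C_*$ be as in Proposition 2. Suppose $\theta\le\theta_*$ and $h\le\delta$. If $\|w^0\|_\infty\le\delta$ and $\mathrm{TV}(w^0)\le M_0$, the STC closed loop has a global entropy solution satisfying*
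$$\|w(\cdot,t)\|_\infty+|U(t)|\le C_*e^{-\gamma t}\big(\|w^0\|_\infty+h\big),\qquad t\ge0.\tag{37}$$
*There are at most $1+e^{\gamma t}/(\gamma h)$ events in $[0,t]$, so Zeno behavior does not occur.*

*If $he^{-\gamma t_k}$ is replaced by $h$ in (36), the rule has dwell time at least $h$, and there is a global entropy solution satisfying (32) with $\varsigma=0$.*

**Proof.** Since $h\le\tau/2$, we have $t_{k+1}-t_k\ge he^{-\gamma t_k}$. Hence $e^{\gamma t_{k+1}}-e^{\gamma t_k}\ge\gamma h$, which gives the event count. The rule is $(\theta,\omega)$-admissible with $\omega(t)=he^{-\gamma t}$, and (30) gives (37). The modified rule is admissible with $\omega\equiv h$. ∎

**Remark 1.** The term $h$ in (37) plays the role of the initial value of the dynamic triggering variable in [25]. As there, the conclusion is exponential convergence, and the bound does not vanish with the initial state.

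## 5. Boundary control of shallow water wave equations

### 5.1 The Saint-Venant equations

For a canal with depth $H$, velocity $V$, bottom slope $S_b$ and friction coefficient $C_f$, the balances of mass and momentum are
$$\partial_tH+\partial_x(HV)=0,\qquad\partial_t(HV)+\partial_x\Big(HV^2+\frac{\mathrm gH^2}2\Big)=\mathrm gHS_b-C_fV^2.\tag{38}$$
Smooth solutions coincide with those of the model in [25]. The form (38) gives the physical jump conditions.

Consider a uniform equilibrium with $\mathrm gH_{eq}S_b=C_fV_{eq}^2$ and Froude number $F=V_{eq}/\sqrt{\mathrm gH_{eq}}\in(0,1)$. Let $u$ and $v$ be the deviations of $V+2\sqrt{\mathrm gH}$ and $V-2\sqrt{\mathrm gH}$ from equilibrium. Then
$$\Lambda_1=\lambda_1+\frac{3u+v}4,\qquad\Lambda_2=-\lambda_2+\frac{u+3v}4,\qquad\lambda_{1,2}=\sqrt{\mathrm gH_{eq}}\,(1\pm F).$$
Both fields are genuinely nonlinear, with $\kappa_1=\kappa_2=3/4$.

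In [25], the upstream discharge is constant and a sluice gate acts downstream. These conditions have the form (2), with $B_0'(0)=-\lambda_2/\lambda_1\ne0$. Theorems 1 and 3 therefore apply to that canal without linearization, provided the sensor is placed at the gate.

### 5.2 A canal with amplifying reflections

Suppose instead that a lake fixes the upstream depth and a pump sets the downstream discharge. The upstream condition is $u=v$. To first order, the discharge deviation is proportional to $\lambda_1u+\lambda_2v$, so $\rho=-\lambda_1/\lambda_2$. Moreover,
$$g_{11}=-\frac{C_fV_{eq}}{H_{eq}}\Big(1-\frac F2\Big),\qquad g_{22}=-\frac{C_fV_{eq}}{H_{eq}}\Big(1+\frac F2\Big).$$
It follows that
$$|\rho q|=\frac{1+F}{1-F}\exp\Big(-\frac{C_f\ell}{H_{eq}}\cdot\frac{F(2+F^2)}{1-F^2}\Big).$$
This exceeds one for every sufficiently short canal.

Take the values $H_{eq}=2$ m, $V_{eq}=1$ m/s and $C_f=0.2$ used in [25]. Then $|\rho q|\approx0.97$ for $\ell=10$ m and $|\rho q|\approx1.24$ for $\ell=5$ m. Both cases violate $|\rho q|\le1/2$. In the second, Proposition 3 gives arbitrarily small disturbances that no held pump input with bounded update rate can keep bounded in the linearized model. For the same disturbances, Theorem 1 gives a solution of (38) that settles within $O(h+\varsigma)$ of equilibrium.

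## 6. Concluding remarks

Near equilibrium, sampled boundary control of genuinely nonlinear $2\times2$ balance laws with $q\ne0$ does not require small reflections. A linear controller using collocated samples achieves a residual proportional to the sampling period, and this order is optimal when $|\rho q|\ge1$. A self-triggered version converges exponentially to zero. For $|\rho q|>1$, the linearized model fails to predict the first of these conclusions because it omits shock dissipation.

The proof uses the genuine nonlinearity of both fields and the collocation of the sensor. Plants with one linearly degenerate field, anti-collocated sensing with large reflections, and uniqueness of the closed-loop entropy solution are not treated here.

## Appendix A. Proof of Lemma 1

Write $y^\varepsilon=u^\varepsilon(\ell,\cdot)$. We first consider a time interval on which the piecewise constant input satisfies
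$$|U(t)|\le G\big(2a_0+\sup\nolimits_{(0,t)}|y^\varepsilon|\big),\qquad\mathrm{TV}(U;[0,t])\le G\big(1+\mathrm{TV}(y^\varepsilon;(0,t))\big).\tag{39}$$
Let $\mathcal I(t)$ be the sum of $|\sigma\sigma'|$ over the collisions up to time $t$. Let $\mathcal R(t)$ be the total strength of the fronts that have reached the boundary.

Fix $\bar a$ small in terms of $M$, and run the scheme as long as $|w^\varepsilon|\le\bar a$ and $\bar a\mathcal I\le2$. We will show that in fact $|w^\varepsilon|\le Ca_0$ and $\bar a\mathcal I\le1$. A single node increases these bounds by at most a constant factor and $O(\bar a^3)$, respectively. So neither stopping condition is ever met if $a_0\ll\bar a$.

**Variation.** Define
$$\mathcal V(t)=\sum_{\text{1-fronts}}e^{\zeta x}|\sigma|+\sum_{\text{2-fronts}}e^{\zeta(\ell-x)}|\sigma|.$$
The trace $y^\varepsilon$ changes through arriving fronts, source steps, and the cubic jumps of emitted 2-shocks. Hence
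$$\mathrm{TV}(y^\varepsilon)\le2\mathcal R+C\bar a^2\,\mathrm{TV}(U)+C\bar a,$$
and (39) gives $\mathrm{TV}(U;[0,t])\le4G(1+\mathcal R(t))$.

A reflection changes $\mathcal V$ by at most $(C_0-e^{\zeta\ell})|\sigma|$, for a plant constant $C_0$. An input jump increases $\mathcal V$ by at most $C_0$ times its size. Choose $\zeta$ with $e^{\zeta\ell}\ge1+C_0(1+4G)$.

At a source step, the production is $O(\varepsilon|\sigma|)$ at each front and $O(\varepsilon^2\bar a)$ at each grid point. The boundaries emit waves of strength $O(\varepsilon\bar a)$. Together with (13), these estimates give
$$\mathcal V(t)+\mathcal R(t)\le C\Big(M+\bar a\mathcal I(t)+\int_0^t\mathcal V+\sum_{n\varepsilon\le t}\varepsilon\mathcal V(n\varepsilon-)\Big).$$
By Gronwall's inequality, $\mathcal V+\mathcal R\le CM$. The total strength created initially, at the boundaries and at source steps is then at most $CM$.

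**Collisions.** Let $Q$ be Glimm's potential, the sum of $|\sigma\sigma'|$ over approaching pairs. A pair is approaching if it consists of a 1-front to the left of a 2-front, or of two fronts of one family of which at least one is a shock.

At a collision, (13) gives
$$\Delta Q\le-|\sigma\sigma'|+C\bar aM|\sigma\sigma'|\le-\tfrac12|\sigma\sigma'|.$$
At any other node, $Q$ increases by at most $CM$ times the strength created. Thus $\mathcal I\le CM^2$, and $\bar a\mathcal I\le1$ for small $\bar a$.

**Crossings and rarefactions.** A 2-front can cross a nondecreasing curve only from right to left. The total strength that crosses is therefore at most the total strength ever created, which is at most $CM$. Fronts that begin or end on the curve are counted by shifting the curve slightly to either side. The 1-fronts are symmetric. This proves (ii).

A rarefaction front is born with strength at most $\varepsilon$, and it weakens when it meets a shock of its own family. Its strength is multiplied by at most $1+C\varepsilon$ at a source step, and by at most $1+C|\sigma'|$ when it crosses a front $\sigma'$ of the other family. By (ii), it stays below $C_M\varepsilon$.

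**Characteristics.** Let $A(t)$ be the supremum of $|w^\varepsilon|$ up to time $t$. At a point of a 1-characteristic, let $\bar\sigma$ be the total strength of the incoming and outgoing 2-fronts. Apart from a source increment $\varepsilon S+O(\varepsilon^2)$, the carried state changes by $O(\bar\sigma)$, and its first component changes by $O((A^2+\varepsilon)\bar\sigma)$. There are two cases to check.

- If the curve crosses a 2-front or passes beside a 1-front at a node, the two carried states are equal or are joined by a 2-wave.
- If it arrives with a newly created 1-wave, its $u$-value lies between the two end values of that wave. These differ from the value on the left of the node only by cubic jumps across 2-waves and by the jump of $\varepsilon S_1$.

Summing with the help of (ii), we obtain $\mathrm{TV}(w_X)\le CM$ and
$$w_{X,i}(t)-w_{X,i}(s)=\int_s^tS_i(X,w_X)+O\big(M(A(t)^2+\varepsilon)\big).\tag{40}$$
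A wave emitted at the boundary joins the new trace of $w_i^\varepsilon$ to its old trace, up to $O(A^3+\varepsilon)$. This gives the last assertion of (iv).

**Amplitude.** Let $r\le\ell/(2\lambda_+)$. During $[t,t+r]$, the characteristics drawn from the outgoing boundary values reach time $t$ inside the domain. By (40), these values are at most
$$A(t)+C(r+M\bar a)A(t+r)+CM\varepsilon.$$
Conditions (2) and (39) then bound the incoming values. A second use of (40) bounds the interior values and gives
$$A(t+r)\le C(a_0+A(t))+C(r+M\bar a)A(t+r)+CM\varepsilon.$$
Fix $r$, independently of $M$, with $Cr\le1/4$. Take $CM\bar a\le1/4$ and $M\varepsilon\le a_0$. Iteration over $[0,T]$ yields $A\le Ca_0$, with $C$ independent of $M$. The collision bound in (iii) now follows from (13) and $\mathcal I\le CM^2$.

**Finiteness of the number of nodes.** Suppose nodes first accumulate at time $t^*$. There are finitely many source steps and input jumps. Since $\mathcal I$ and $\mathcal R$ are bounded, only finitely many other nodes create a rarefaction stronger than $\varepsilon$. Near $t^*$, the number of fronts is therefore nonincreasing, and hence eventually constant. From then on, each collision emits a 2-front on the left and a 1-front on the right, and each reflection emits one front.

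List the fronts and the two boundaries from left to right. Take a maximal block, with at least two members, in which every adjacent pair meets infinitely often. All its members converge to one point as $t\to t^*$. Its left member is eventually a 2-front or the boundary $x=0$. Its right member is eventually a 1-front or the boundary $x=\ell$. They cannot both be boundaries, so their distance eventually increases at a rate of at least $\lambda_-$. This is a contradiction.

**Passage to the limit.** The preceding bounds give
$$\|w^\varepsilon(\cdot,t)-w^\varepsilon(\cdot,s)\|_{L^1}\le CM(|t-s|+\varepsilon).$$
Applying (ii) to vertical lines gives
$$\int|w^\varepsilon(x,t)-w^\varepsilon(x',t)|\,dt\le CM|x-x'|.$$
The traces have variation at most $CM$. By Helly's theorem, a subsequence converges as stated in the lemma. The total Rankine–Hugoniot error and the positive part of the entropy production on the fronts are $O_M(\varepsilon)$. The source steps converge to $g$. The limit is therefore an entropy solution, and it satisfies (2).

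**Closing the loop.** Condition (39) holds up to the first sampling time in $(0,T]$. Suppose it holds before a sampling time $t_k$. Extract a subsequence that converges on $[0,t_k]$, and compute $U_k$ and $t_{k+1}$ from the output $y$ of its limit.

The supremum and the variation are lower semicontinuous under $L^1$ convergence, and $y$ is left-continuous. So (12) implies (39) at $t_k$ for all small $\varepsilon$. Since $U$ is then constant, (39) persists until $t_{k+1}$. Continue every member of the subsequence with the input $U_k$. Later extractions do not alter the limit already obtained.

The window contains finitely many sampling times, so this procedure reaches $T$. The bounds on the controller signals follow from (12), after enlarging $K$. ∎

## References

[1] D. Amadori, "Initial-boundary value problems for nonlinear systems of conservation laws," *NoDEA*, vol. 4, 1997.

[2] J. Auriol, U. J. F. Aarsnes, P. Martin, and F. Di Meglio, "Delay-robust control design for two heterodirectional linear coupled hyperbolic PDEs," *IEEE Trans. Autom. Control*, vol. 63, 2018.

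[3] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[4] G. Bastin, J.-M. Coron, and A. Hayat, "Diffusion and robustness of boundary feedback stabilization of hyperbolic systems," arXiv:2212.04879, 2022.

[5] G. Bastin, J.-M. Coron, and A. Hayat, "Global boundary stabilization of 1d systems of scalar conservation laws," arXiv:2604.05054, 2026.

[6] S. Bianchini, R. M. Colombo, and F. Monti, "2×2 systems of conservation laws with $L^\infty$ data," *J. Differential Equations*, vol. 249, 2010.

[7] A. Braun, J. Auriol, and L. Brivadis, "Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization," arXiv:2607.21060, 2026.

[8] A. Bressan and G. M. Coclite, "On the boundary control of systems of conservation laws," *SIAM J. Control Optim.*, vol. 41, 2002.

[9] A. Bressan and R. M. Colombo, "The semigroup generated by 2×2 conservation laws," *Arch. Rational Mech. Anal.*, vol. 133, 1995.

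[10] R. M. Colombo and G. Guerra, "On general balance laws with boundary," *J. Differential Equations*, vol. 248, 2010.

[11] J.-M. Coron, S. Ervedoza, S. S. Ghoshal, O. Glass, and V. Perrollaz, "Dissipative boundary conditions for 2×2 hyperbolic systems of conservation laws for entropy solutions in BV," *J. Differential Equations*, vol. 262, 2017.

[12] J.-M. Coron, R. Vazquez, M. Krstic, and G. Bastin, "Local exponential $H^2$ stabilization of a 2×2 quasilinear hyperbolic system using backstepping," *SIAM J. Control Optim.*, vol. 51, 2013.

[13] C. M. Dafermos, *Hyperbolic Conservation Laws in Continuum Physics*, 4th ed. Springer, 2016.

[14] R. Datko, "Not all feedback stabilized hyperbolic systems are robust with respect to small time delays in their feedbacks," *SIAM J. Control Optim.*, vol. 26, 1988.

[15] M. A. Davó, D. Bresch-Pietri, C. Prieur, and F. Di Meglio, "Stability analysis of a 2×2 linear hyperbolic system with a sampled-data controller via backstepping method and looped-functionals," *IEEE Trans. Autom. Control*, vol. 64, 2019.

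[16] N. Espitia, "Observer-based event-triggered boundary control of a linear 2×2 hyperbolic systems," *Systems & Control Letters*, vol. 138, 104668, 2020.

[17] N. Espitia, A. Girard, N. Marchand, and C. Prieur, "Event-based boundary control of a linear 2×2 hyperbolic system via backstepping approach," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[18] J. Glimm and P. D. Lax, *Decay of Solutions of Systems of Nonlinear Hyperbolic Conservation Laws*, Mem. Amer. Math. Soc., no. 101, 1970.

[19] B. Haspot and A. Jana, "Existence of BV solutions for 2×2 hyperbolic balance laws for $L^\infty$ initial data," arXiv:2408.00849, 2024.

[20] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press, 2004.

[21] P. D. Lax, "Hyperbolic systems of conservation laws II," *Comm. Pure Appl. Math.*, vol. 10, 1957.

[22] H. Logemann, R. Rebarber, and S. Townley, "Stability of infinite-dimensional sampled-data systems," *Trans. Amer. Math. Soc.*, vol. 355, 2003.

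[23] B. Rathnayake and M. Diagne, "Global exponential stabilization of 2×2 linear hyperbolic PDEs via dynamic event-triggered backstepping control," *Automatica*, vol. 183, 112617, 2026.

[24] E. Somathilake and M. Diagne, "Observer-based performance-barrier event-triggered control of 2×2 linear hyperbolic PDEs," arXiv:2604.02508, 2026.

[25] E. Somathilake, B. Rathnayake, and M. Diagne, "Output feedback periodic event-triggered and self-triggered boundary control of coupled 2×2 linear hyperbolic PDEs," *Automatica*, vol. 179, 112433, 2025; arXiv:2404.02298.

[26] T. Strecker, M. Cantoni, and O. M. Aamo, "Event-triggered boundary control of 2×2 semilinear hyperbolic systems," arXiv:2203.09061, 2022.

[27] R. Vazquez, M. Krstic, and J.-M. Coron, "Backstepping boundary stabilization and state estimation of a 2×2 linear hyperbolic system," in *Proc. 50th IEEE Conference on Decision and Control and European Control Conference*, 2011, pp. 4937–4942.
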